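\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{Proj}}

\title{A Short Proof of Fast Convergence for Multiobjective\\ Inertial Gradient Systems with Time Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiobjective optimization, scaling the gradient term of an inertial system by a function $\beta(t)$ speeds up the decay of the merit function. Yin obtained the rate $O(1/(t^2\beta(t)))$, two velocity estimates, and convergence to a weakly Pareto optimal solution for bounded trajectories of the resulting system (MITS). We derive all of these from one non-increasing function, whose monotonicity follows from two elementary inequalities and the product rule. The hypothesis on $\beta$ is Yin's, with a miscalculated dissipation coefficient corrected. Lipschitz continuity of the gradients is not needed, and boundedness of the trajectory becomes a conclusion. Below the critical growth of $\beta$, the same inequalities give the rates $o(1/(t^2\beta(t)))$ for the merit function and $o(1/t)$ for the velocity, which answers a question of Yin.
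\end{abstract}

\section{Introduction}
Let $\R^n$ carry its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For convex and continuously differentiable functions $f_i:\R^n\to\R$, $i\in[m]:=\{1,\dots,m\}$, we are concerned with the weakly Pareto optimal solutions of
\begin{equation}\label{eq:MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top.\tag{MOP}
\end{equation}

Gradient methods for \eqref{eq:MOP} take their directions from the convex hull $C(x):=\mathbf{co}\{\nabla f_i(x):i\in[m]\}$. The steepest descent method of Fliege-Svaiter \cite{FS} has a continuous counterpart, studied by Attouch-Goudou \cite{AG}. Sonntag-Peitz \cite{SP} extended the equation of Su-Boyd-Cand\`es \cite{SBC} to several objectives as follows:
\begin{equation}\label{eq:MAVD}
\frac{\alpha}{t}\dot x(t)+\proj_{C(x(t))+\ddot x(t)}(0)=0.\tag{MAVD}
\end{equation}
For $\alpha\ge3$, they obtained the rate $O(1/t^2)$ for the merit function $u_0$ of Tanabe-Fukuda-Yamashita \cite{TFY}. Following the single-objective work of Attouch-Chbani-Riahi \cite{ACR}, Yin \cite{Yin} introduced the \textit{Multiobjective Inertial Gradient System with Time Scaling}:
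\begin{equation}\label{eq:MITS}
\frac{\alpha}{t}\dot x(t)+\proj_{\beta(t)C(x(t))+\ddot x(t)}(0)=0.\tag{MITS}
\end{equation}
The main theorem of that paper, \cite[Theorem 4.1]{Yin}, gives $u_0(x(t))=O(1/(t^2\beta(t)))$, $\|\dot x(t)\|=O(1/t)$ and a weighted integral bound on $\|\dot x\|^2$ for bounded trajectories. Convergence of these trajectories is \cite[Theorem 4.2]{Yin}.

The obstacle in the proof is that the gap $\min_i(f_i(x(t))-f_i(z))$ has no sign, so the usual Lyapunov computation does not yield monotonicity. In \cite{Yin} the gap is compared at two different times, the resulting double integral is rearranged, and several correction terms are estimated separately. Two questions arise:
\begin{itemize}
\item \textbf{Question-1}: Can the rates and the convergence be read off from a single monotone function?
\item \textbf{Question-2} (\cite[Remark 1]{Yin}): Does $\|\dot x(t)\|=o(1/t)$ hold for $m>1$ when $\beta(t)=t^p$ and $0\le p<\alpha-3$?
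\end{itemize}

\subsection{Main contribution for Question-1}
We multiply the whole mechanical energy by a primitive of $(\alpha-1)t\beta(t)$, in place of the customary weight $t^2\beta(t)$. The gap then cancels from the derivative, and its sign plays no role.
\begin{itemize}
\item \textbf{Convergence rates}. All three conclusions of \cite[Theorem 4.1]{Yin}, as well as boundedness of the trajectory, follow from one inequality (Theorem~\ref{thm:rate}).
\item \textbf{Convergence of solution trajectories}. The same monotone function gives \cite[Theorem 4.2]{Yin}, without assuming that the objectives are bounded below (Theorem~\ref{thm:conv}).
\end{itemize}
The proofs use only calculus, the gradient inequality for convex functions and the variational inequality for projections.

The hypothesis on $\beta$ in \cite{Yin} involves the dissipation coefficient of the energy, whose printed formula contains a differentiation slip. We use the true coefficient, which the argument of \cite{Yin} also requires. Remark~\ref{rem:slip} explains the correction and states what we do and do not prove for the printed formula.

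Several ingredients have precedents. For $m=1$ and $\beta\equiv1$, the inequalities of Lemma~\ref{lem:two} are those used by May \cite{May}, who follows Cabot-Frankel \cite{CF}; see also Attouch-Cabot \cite{AC}. The closest work besides \cite{Yin} is that of Huang \cite{Huang} on discrete multiobjective proximal gradient methods without time scaling. Our Lyapunov function is a continuous, time-scaled analogue of the energy in \cite[Definition 4.1]{Huang}, and boundedness is obtained there by averaging as well. The comparison of two cluster points is due to Jang-Ryu \cite{JR} (see also Bo\c t-Fadili-Nguyen \cite{BFN}) and was carried over to several objectives in \cite{Yin2,Yin}.

\subsection{Main contribution for Question-2}
The answer is affirmative, and the rate of the merit function improves to $o(1/t^{2+p})$ as well (Theorem~\ref{thm:small}). The proof integrates one of our two inequalities over $[T/2,T]$. A discrete estimate of this kind appears in \cite[Lemma 4.5]{Huang}.

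\subsection{Organization}
Section~\ref{sec:pre} recalls the merit function; Section~\ref{sec:aux} proves the two inequalities; Section~\ref{sec:asym} deduces the theorems; Section~\ref{sec:con} concludes. The Appendix treats more irregular time scalings and is not used in the main proof.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Pareto optimality}
Inequalities between vectors are understood componentwise. The unit simplex of $\R^m$ is $\Delta^m$, and $\mathcal L(F,a):=\{x\in\R^n:F(x)\le a\}$.

\begin{definition}
A point $x^*$ is \emph{weakly Pareto optimal} if no $y\in\R^n$ satisfies $F(y)<F(x^*)$. We write $\mathcal P_w$ for the set of these points, and $\mathcal{LP}_w(F,a):=\mathcal P_w\cap\mathcal L(F,a)$.
\end{definition}

\subsection{Merit function}
The merit function of \cite{TFY} is
\begin{equation}\label{eq:merit}
u_0(x):=\sup_{z\in\R^n}\min_{i\in[m]}\bigl(f_i(x)-f_i(z)\bigr).
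\end{equation}
The choice $z=x$ shows that $u_0\ge0$. Fix an initial point $x_0$. The following is contained in \cite[Assumption 2.1]{Yin}, which imposes both conditions at every base point.

\begin{assum}\label{as:R}
The set $\mathcal{LP}_w(F,F(y))$ is nonempty for every $y\in\R^n$, and
\[
\mathbf R:=\sup_{F^*\in F(\mathcal{LP}_w(F,F(x_0)))}\ \inf_{z\in F^{-1}(F^*)}\tfrac12\|z-x_0\|^2<+\infty.
\]
\end{assum}

We use it only through the following standard reduction to the compact ball $K:=\{z:\frac12\|z-x_0\|^2\le\mathbf R+1\}$; compare \cite{SP} and \cite[Lemma 4.2]{Huang}.

\begin{lemma}\label{lem:ball}
Under Assumption~\ref{as:R}, if $F(x)\le F(x_0)$, the supremum in \eqref{eq:merit} is attained in $K$.
\end{lemma}
\begin{proof}
Since $x$ itself gives the value $0$, only points $y$ with $F(y)\le F(x)$ matter in the supremum. For such a point, choose $y^*\in\mathcal P_w$ with $F(y^*)\le F(y)\le F(x_0)$, and then $z\in K$ with $F(z)=F(y^*)$. Replacing $y$ by $z$ does not decrease the minimum. The supremum can thus be taken over $K$, where it is attained by continuity.
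\end{proof}

\section{Solutions and an auxiliary lemma}\label{sec:aux}
From now on, $\alpha\ge3$ and $\beta\in C^1([1,+\infty))$ is positive and non-decreasing.

\subsection{Solution trajectories}
\begin{definition}
A \emph{solution} of \eqref{eq:MITS} is a function $x\in C^1([1,+\infty);\R^n)$ with locally absolutely continuous derivative that satisfies \eqref{eq:MITS} almost everywhere and has $(x(1),\dot x(1))=(x_0,0)$.
\end{definition}
For Lipschitz gradients, existence is the subject of \cite[Theorem 3.1]{Yin}. Our statements concern an arbitrary solution and do not depend on that result.

\subsection{Auxiliary functions and lemma}
For a solution $x$, an index $i\in[m]$ and a point $z\in\R^n$, set
\begin{align*}
\mathcal W_i(t)&:=f_i(x(t))+\frac{\|\dot x(t)\|^2}{2\beta(t)},\qquad
\Theta_z(t):=\min_{i\in[m]}\bigl(f_i(x(t))-f_i(z)\bigr),\\
\mathcal U_z(t)&:=\min_{i\in[m]}\bigl(\mathcal W_i(t)-f_i(z)\bigr)=\Theta_z(t)+\frac{\|\dot x(t)\|^2}{2\beta(t)},\\
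\mathcal H_z(t)&:=\frac{\alpha-1}{2}\|x(t)-z\|^2+t\langle\dot x(t),x(t)-z\rangle.
\end{align*}
All four functions are locally absolutely continuous. We omit the argument $t$ when no confusion can arise. The dissipation coefficient is
\begin{equation}\label{eq:Omega}
\Omega_\alpha(t):=\frac{\alpha}{t\beta(t)}+\frac{\dot\beta(t)}{2\beta(t)^2}>0.
\end{equation}

\begin{lemma}\label{lem:two}
Let $x$ be a solution of \eqref{eq:MITS}. Each $\mathcal W_i$ is non-increasing, and $F(x(t))\le F(x_0)$ for all $t\ge1$. For every $z\in\R^n$ and almost every $t\ge1$,
\begin{align}
\dot{\mathcal U}_z&\le-\Omega_\alpha\|\dot x\|^2,\label{eq:U}\\
\dot{\mathcal H}_z&\le\tfrac32t\|\dot x\|^2-t\beta\,\mathcal U_z.\label{eq:H}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:MITS}, the vector $-\frac\alpha t\dot x$ is the projection of $0$ onto $\beta C(x)+\ddot x$. Testing the projection against the point $\beta\nabla f_i(x)+\ddot x$ gives $\langle\beta\nabla f_i(x)+\ddot x,\dot x\rangle\le-\frac\alpha t\|\dot x\|^2$. Hence
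\begin{equation}\label{eq:W}
\dot{\mathcal W}_i=\frac1\beta\langle\beta\nabla f_i(x)+\ddot x,\dot x\rangle-\frac{\dot\beta}{2\beta^2}\|\dot x\|^2\le-\Omega_\alpha\|\dot x\|^2.
\end{equation}
In particular $f_i(x(t))\le\mathcal W_i(t)\le\mathcal W_i(1)=f_i(x_0)$. Moreover, the functions $\mathcal W_i(t)-f_i(z)+\int_1^t\Omega_\alpha\|\dot x\|^2ds$ are non-increasing. So is their minimum over $i$, which gives \eqref{eq:U}.

Since $-\frac\alpha t\dot x\in\beta C(x)+\ddot x$, we have $t\ddot x+\alpha\dot x=-t\beta\sum_i\theta_i\nabla f_i(x)$ for some $\theta\in\Delta^m$ depending on $t$. By convexity, $\langle\nabla f_i(x),x-z\rangle\ge f_i(x)-f_i(z)\ge\Theta_z$ for every $i$. Therefore
\[
\dot{\mathcal H}_z=t\|\dot x\|^2+\langle t\ddot x+\alpha\dot x,x-z\rangle\le t\|\dot x\|^2-t\beta\,\Theta_z=\tfrac32t\|\dot x\|^2-t\beta\,\mathcal U_z.\qedhere
\]
\end{proof}

\section{Asymptotic and convergence analysis}\label{sec:asym}
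Put $\Gamma_\alpha(t):=(\alpha-3)t\beta(t)-t^2\dot\beta(t)$. The hypothesis on the time scaling is \cite[Assumption 4.1]{Yin}, with $\Omega_\alpha$ given by \eqref{eq:Omega}.

\begin{assum}\label{as:beta}
There are $t_2\ge t_1\ge1$ and $\eta>0$ such that
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_\alpha(t)\ge0$ for $t\ge t_1$;
\item $\displaystyle\frac{\Gamma_\alpha(t)}{2\beta(t)}-\Omega_\alpha(t)\int_{t_1}^t\Gamma_\alpha(s)\,ds\le-\eta\,\frac{\Gamma_\alpha(t)}{2\beta(t)}$ for $t\ge t_2$.
\end{enumerate}
\end{assum}

\begin{example}\label{ex:beta}
If $\beta(t)=\beta_0t^{\alpha-3}$, then $\Gamma_\alpha\equiv0$ and the assumption holds. It also holds whenever $t\dot\beta/\beta\to p\in[0,\alpha-3)$. In that case $\Gamma_\alpha\sim(\alpha-3-p)t\beta$ and $(t^2\beta)'\sim(2+p)t\beta$, so $\int_{t_1}^t\Gamma_\alpha\,ds\sim t\Gamma_\alpha/(2+p)$. Since $2t\beta\Omega_\alpha\to2\alpha+p$, the ratio of $\Omega_\alpha\int_{t_1}^t\Gamma_\alpha\,ds$ to $\Gamma_\alpha/(2\beta)$ tends to $(2\alpha+p)/(2+p)>1$. These two cases include all the growth rates in \cite[Example 1]{Yin}.
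\end{example}

\begin{remark}\label{rem:slip}
In \cite{Yin}, the last term of \eqref{eq:Omega} is printed as $\dot\beta/(2\beta)$, because a factor $1/\beta$ is lost in differentiating $1/(2\beta)$. For $m=1$, \eqref{eq:W} is an equality. The printed energy inequality \cite[Lemma 3.1(i)]{Yin} therefore fails wherever $\beta>1$, $\dot\beta>0$ and $\dot x\ne0$, and the proof in \cite{Yin} has to be read with \eqref{eq:Omega}.

Taken literally, the printed formula admits some additional functions $\beta$, to which neither that proof nor the proof in this section applies. For these we have only a partial result. Proposition~\ref{prop:app} gives the two pointwise rates if $\limsup t\dot\beta/\beta<\alpha-3$, and gives them up to logarithmic factors otherwise. We do not claim the integral estimate or convergence for these additional functions.
\end{remark}

\subsection{Fast convergence}
For $t\ge t_1$ and $z\in\R^n$, define
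\begin{equation}\label{eq:V}
A(t):=t^2\beta(t)+\int_{t_1}^t\Gamma_\alpha(s)\,ds,\qquad
\mathcal V_z(t):=A(t)\,\mathcal U_z(t)+(\alpha-1)\mathcal H_z(t).
\end{equation}
The weight is chosen so that $\dot A=(\alpha-1)t\beta$.

\begin{lemma}\label{lem:V}
Let $x$ be a solution of \eqref{eq:MITS} and let Assumption~\ref{as:beta} hold. For every $z\in\R^n$ and almost every $t\ge t_2$,
\[
\dot{\mathcal V}_z\le-\eta\,\frac{\Gamma_\alpha}{2\beta}\|\dot x\|^2\le0.
\]
\end{lemma}
\begin{proof}
Apply the product rule and insert \eqref{eq:U} and \eqref{eq:H}. The two multiples of $\mathcal U_z$ cancel, which leaves
\[
\dot{\mathcal V}_z\le\Bigl(\tfrac32(\alpha-1)t-A\Omega_\alpha\Bigr)\|\dot x\|^2
=\Bigl(\frac{\Gamma_\alpha}{2\beta}-\Omega_\alpha\int_{t_1}^t\Gamma_\alpha\,ds\Bigr)\|\dot x\|^2.
\]
The equality uses $t^2\beta\,\Omega_\alpha=\alpha t+\frac{t^2\dot\beta}{2\beta}=\frac32(\alpha-1)t-\frac{\Gamma_\alpha}{2\beta}$. Now apply Assumption~\ref{as:beta}.
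\end{proof}

Let $v(t):=x(t)+\frac{t}{\alpha-1}\dot x(t)$. Since $(t^{\alpha-1}x)'=(\alpha-1)t^{\alpha-2}v$, the point $x(t)$ is a weighted average of $x_0$ and the earlier values of $v$:
\begin{equation}\label{eq:avg}
x(t)=\frac{1}{t^{\alpha-1}}\Bigl(x_0+\int_1^t(\alpha-1)s^{\alpha-2}v(s)\,ds\Bigr).
\end{equation}

\begin{theorem}\label{thm:rate}
Let the $f_i$ be convex and continuously differentiable, let $\alpha\ge3$, and let Assumptions~\ref{as:R} and~\ref{as:beta} hold. Then every solution $x$ of \eqref{eq:MITS} is bounded and satisfies
\begin{enumerate}[label=(\roman*)]
\item $u_0(x(t))=O\bigl(1/(t^2\beta(t))\bigr)$;
\item $\|\dot x(t)\|=O(1/t)$;
\item $\dfrac{\Gamma_\alpha}{2\beta}\|\dot x\|^2\in L^1([1,+\infty))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The number $M:=\max_{z\in K}\mathcal V_z(t_2)$ is finite by continuity. Fix $t\ge t_2$. By Lemmas~\ref{lem:ball} and~\ref{lem:two}, there is $z\in K$ with $\Theta_z(t)=u_0(x(t))\ge0$. Since $A(t)\ge t^2\beta(t)$ and $\mathcal U_z(t)\ge0$, completing the square gives
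\[
\mathcal V_z(t)\ge t^2\beta(t)\,\mathcal U_z(t)+(\alpha-1)\mathcal H_z(t)
=t^2\beta(t)\,u_0(x(t))+\frac{(\alpha-1)^2}{2}\|v(t)-z\|^2.
\]
Integrating Lemma~\ref{lem:V} over $[t_2,t]$ with this fixed $z$, we obtain
\begin{equation}\label{eq:main}
t^2\beta(t)\,u_0(x(t))+\frac{(\alpha-1)^2}{2}\operatorname{dist}(v(t),K)^2+\eta\int_{t_2}^t\frac{\Gamma_\alpha}{2\beta}\|\dot x\|^2ds\le M.
\end{equation}
All three terms are nonnegative. The first gives (i). The third gives (iii), as the integrand is continuous on $[1,t_2]$. The second shows that $v$ is bounded. Then $x$ is bounded by \eqref{eq:avg}, and so is $t\dot x=(\alpha-1)(v-x)$, which is (ii).
\end{proof}

\begin{remark}
The function used in \cite{Yin} is $t^2\beta\,\mathcal U_z+(\alpha-1)\mathcal H_z$. Its derivative is bounded by $-\Gamma_\alpha\Theta_z$, which has no sign. Changing the weight to $A$ does the work of the double integral in \cite[Lemma 4.2]{Yin}. Because $\mathcal V_z$ is monotone, we can start at $t_2$, and no correction terms arise.
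\end{remark}

\subsection{Trajectory convergence analysis}
The next result contains \cite[Theorem 4.2]{Yin}, where the assumption on $\beta$ enters through \cite[Lemma 4.3]{Yin}.

\begin{theorem}\label{thm:conv}
Under the hypotheses of Theorem~\ref{thm:rate}, $x(t)$ converges to a weakly Pareto optimal solution of \eqref{eq:MOP}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rate}, $x$ and $t\dot x$ are bounded, so $\|\dot x\|^2/\beta\to0$. Let $z$ be a cluster point of $x(t)$ as $t\to\infty$. The non-increasing function $\mathcal W_i$ tends to $f_i(z)$ along a sequence of times, hence $\mathcal W_i(t)\downarrow f_i(z)$. Thus $\mathcal U_z$ is nonnegative, and it is the same function for all cluster points. In particular $\mathcal V_z\ge(\alpha-1)\mathcal H_z$ is bounded below, so it converges by Lemma~\ref{lem:V}.

For two cluster points $z$ and $z'$,
\[
\mathcal V_z-\mathcal V_{z'}=(\alpha-1)(\mathcal H_z-\mathcal H_{z'})
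=(\alpha-1)^2\Bigl(\langle v,z'-z\rangle+\tfrac12\|z\|^2-\tfrac12\|z'\|^2\Bigr).
\]
Hence $\langle v(t),z'-z\rangle$ converges, and by \eqref{eq:avg} so does its average $\langle x(t),z'-z\rangle$. The limit equals both $\langle z,z'-z\rangle$ and $\langle z',z'-z\rangle$, which forces $z=z'$. The bounded trajectory therefore has a limit $x^*$.

If $F(y)<F(x^*)$ for some $y$, then $\Theta_y(t)$ has a positive limit. This contradicts $\Theta_y(t)\le u_0(x(t))\to0$.
\end{proof}

\subsection{Faster convergence below the critical scaling}
\begin{theorem}\label{thm:small}
In addition to the hypotheses of Theorem~\ref{thm:rate}, suppose that $\limsup_{t\to\infty}t\dot\beta(t)/\beta(t)<\alpha-3$. Then
\[
u_0(x(t))=o\Bigl(\frac1{t^2\beta(t)}\Bigr),\qquad\|\dot x(t)\|=o\Bigl(\frac1t\Bigr).
\]
\end{theorem}
\begin{proof}
Here $\Gamma_\alpha/\beta$ eventually exceeds a positive multiple of $t$. By Theorem~\ref{thm:rate}(iii),
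\[
\delta(T):=\Bigl(\int_{T/2}^Tt\|\dot x\|^2dt\Bigr)^{1/2}\longrightarrow0\qquad(T\to\infty).
\]
Let $D:=\sup\{\|x(t)-z\|:t\ge1,\ z\in K\}<+\infty$. Fix $T\ge2t_1$ and choose $z\in K$ with $\Theta_z(T)=u_0(x(T))$. On $[T/2,T]$, the function $\chi(t):=(T-t)(2t-T)/T^2$ vanishes at both ends and satisfies $0\le\chi\le1$, $|t\dot\chi|\le1$ and $\int\chi\,dt=T/24$. Write $\mathcal H_z=(\alpha-1)h+t\dot h$ with $h:=\frac12\|x-z\|^2$. Integration by parts and the Cauchy-Schwarz inequality give
\[
\Bigl|\int_{T/2}^T\chi\dot{\mathcal H}_z\,dt\Bigr|
=\Bigl|\int_{T/2}^T\bigl((\alpha-1)\chi-t\dot\chi\bigr)\dot h\,dt\Bigr|
\le\alpha D\int_{T/2}^T\|\dot x\|\,dt\le\alpha D\,\delta(T).
\]
On the same interval $\mathcal U_z(t)\ge\mathcal U_z(T)\ge0$. Also $t\beta(t)\ge2^{2-\alpha}T\beta(T)$, because $\Gamma_\alpha\ge0$ means that $t^{3-\alpha}\beta(t)$ is non-increasing. Multiplying \eqref{eq:H} by $\chi$ and integrating, we find
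\[
\frac{2^{2-\alpha}}{24}\Bigl(T^2\beta(T)\,u_0(x(T))+\tfrac12T^2\|\dot x(T)\|^2\Bigr)
\le\tfrac32\delta(T)^2+\alpha D\,\delta(T)\longrightarrow0.\qedhere
\]
\end{proof}

By Example~\ref{ex:beta}, the theorem applies to $\beta(t)=t^p$ with $0\le p<\alpha-3$ and answers Question-2. Since $0\le\mathcal U_{x^*}\le u_0(x)+\|\dot x\|^2/(2\beta)$, it also recovers the estimate $\mathcal U_{x^*}(t)=o(1/t^{2+p})$ of \cite[Theorem 4.3]{Yin} in this range.

\section{Conclusion}\label{sec:con}
Weighting the mechanical energy by a primitive of $(\alpha-1)t\beta(t)$ produces a function that is eventually non-increasing along \eqref{eq:MITS} for every reference point. A reference point that realizes the merit function yields the rates and boundedness, and cluster points yield convergence. We have not treated the proximal point method of \cite{Yin}.

\appendix
\section{Rates without the integral condition}
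The following result uses no form of Assumption~\ref{as:beta}(ii). It therefore applies, in particular, under the printed hypothesis discussed in Remark~\ref{rem:slip}.

\begin{proposition}\label{prop:app}
Let Assumptions~\ref{as:R} and~\ref{as:beta}(i) hold, and let $x$ be a bounded solution of \eqref{eq:MITS}. Then
\[
t^2\beta(t)\,u_0(x(t))+\tfrac12t^2\|\dot x(t)\|^2=O(\ln^2t).
\]
If $\limsup_{t\to\infty}t\dot\beta(t)/\beta(t)<\alpha-3$, the left-hand side is bounded.
\end{proposition}
\begin{proof}
Choose $\varepsilon\ge0$ such that $t\dot\beta/\beta\le\alpha-3-2\varepsilon$ for all large $t$, with $\varepsilon>0$ in the second case. We consider only such $t$. Put $\lambda:=\alpha-1-\varepsilon$ and $\mu(t):=\lambda-2-t\dot\beta/\beta\in[\varepsilon,\alpha]$. By Lemma~\ref{lem:two}, the function $L_z:=t^2\beta\,\mathcal U_z+\lambda\mathcal H_z$ satisfies
\begin{equation}\label{eq:L}
t\dot L_z\le-\mu\,t^2\beta\,\Theta_z-\varepsilon t^2\|\dot x\|^2\qquad\text{almost everywhere.}
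\end{equation}

Let $B$ be a closed ball containing $K$ and the trajectory, and set $\Psi(t):=\max_{z\in B}L_z(t)$. The choice $z=x(t)$ gives $\Psi\ge\frac12t^2\|\dot x\|^2$. Hence there is a constant $c$ with $|\lambda\mathcal H_z|\le c\sqrt{1+\Psi}$ for all $z\in B$. By \eqref{eq:MITS}, $\ddot x$ is locally essentially bounded. The functions $L_z$ are thus locally Lipschitz, uniformly in $z\in B$, and so is $\Psi$.

Let $\Psi$ be differentiable at $t$, and let $z$ attain the maximum there. For $s<t$ we have $\Psi(t)-\Psi(s)\le L_z(t)-L_z(s)$. The right-hand side of \eqref{eq:L} is continuous in time, so dividing by $t-s$ and letting $s\uparrow t$ shows that it bounds $t\dot\Psi(t)$. Substituting $t^2\beta\,\Theta_z=\Psi-\frac12t^2\|\dot x\|^2-\lambda\mathcal H_z$ gives
\[
t\dot\Psi\le-\mu\bigl(\Psi-\tfrac12t^2\|\dot x\|^2\bigr)+\mu\lambda\mathcal H_z-\varepsilon t^2\|\dot x\|^2
\le-\varepsilon\Psi+\alpha c\sqrt{1+\Psi}.
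\]
Thus $\sqrt{1+\Psi}=O(\ln t)$. If $\varepsilon>0$, the right-hand side is negative for large $\Psi$, so $\Psi$ is bounded. Finally, taking $z\in K$ with $\Theta_z(t)=u_0(x(t))$, we get
\[
t^2\beta\,u_0(x)+\tfrac12t^2\|\dot x\|^2=L_z-\lambda\mathcal H_z\le\Psi+c\sqrt{1+\Psi}.\qedhere
\]
\end{proof}

\end{document}
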